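# No Order Helps: Tight Bounds for Shuffled Cyclic Forgetting via Low-Rank Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear model fitted to $T$ regression tasks in a repeating cycle has forgetting $O(T^3/k)$ after $k$ updates. Drawing the tasks independently gives $O(1/k)$. We ask whether shuffling the cycle once, or choosing the best cycle with full knowledge of the data, recovers any of this difference. It does not. Whenever the number of passes is at least $T^4$, we construct a single task collection on which **every one of the $T!$ orders** has forgetting $\Omega(T^3/k)$. The best, random and worst cyclic orders therefore share the worst-case rate $\Theta(T^3/k)$. The updates follow the low-rank delta rule, whose chunks Muca Cirone and Salvi [1] view as flows. We approximate repeated passes by a flow and design tasks whose flows under all orders are unitarily equivalent, through maps that fix the initial state.

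## 1 Introduction

### 1.1 Continual regression as a low-rank delta rule

We use the model of Evron et al. [2]. A *task collection* consists of $T$ linear systems $X_tw=\ell_t$ in $\mathbb R^d$, with $\|X_t\|\le1$ and a common solution $w_\star$ of norm at most one. The learner starts at $w_0=0$ and runs gradient descent to convergence on each task it meets. On task $t$ this gives

$$w\ \longmapsto\ w+X_t^+(\ell_t-X_tw),$$

which projects the error $w-w_\star$ orthogonally onto $\ker X_t$.

An *order* is a permutation $\pi$ of the tasks, repeated in every pass. After $m$ passes, that is $k=mT$ updates, the *forgetting* is

$$F_\pi(m)=\frac1T\sum_{t=1}^T\|X_tw_k-\ell_t\|^2 .$$

If the columns of $B_t$ form an orthonormal basis of the row space of $X_t$, the update reads

$$w^\top\ \longmapsto\ w^\top-w^\top B_tB_t^\top+(w_\star^\top B_t)B_t^\top .$$

This is an instance of the low-rank delta rule of [1]. That paper treats chunks of such updates as flows in order to parallelize linear transformers. It does not consider forgetting.

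### 1.2 Cyclic vs random schedules

For the worst cyclic order, Evron et al. [2] proved a lower bound of $\Omega(T^2/k)$. Swartworth et al. [3] proved that, for an absolute constant $C$ and all dimensions, collections and orders,

$$F_\pi(m)\le \frac{CT^2}{m}=\frac{CT^3}{k}. \tag{1}$$

Independent sampling removes the dependence on $T$. Evron et al. [4] obtained $O(k^{-1/4})$, and Schliserman and Koren [5] obtained $O(1/k)$. Randomness also helps without replacement: one shuffled pass has expected forgetting $O(T^{-1/4})$ [4], whereas one adversarial pass can have forgetting close to one [2].

### 1.3 Shuffled and optimized cycles

These results leave open what happens when a shuffled order is repeated. The lower bound of [2] relies on consecutive tasks being similar, and shuffling destroys that arrangement. In optimization, shuffling once provably improves on a fixed order for strongly convex quadratics with tuned step sizes [6], and its comparison with reshuffling was posed as an open problem in [7]. For Kaczmarz-type methods, a suitable reordering removes a logarithmic factor from bounds that depend on the condition number [8].

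The closest negative result we know is the permutation-symmetric example of Sun and Ye [9], on which cyclic coordinate descent has a slow asymptotic linear rate in every order. Slow eigenvectors are not enough for our problem. Forgetting is at most $T$ times the squared norm lost in the next pass [2], so an eigenvector yields only $O(T^2/k)$. Moreover, the slow eigenvectors depend on the order, while $w_\star$ must be fixed in advance.

### 1.4 Contributions

- **A lower bound for all orders at once** (Theorem 3.3). For $m\ge T^4$, one collection forces $F_\pi(m)=\Omega(T^3/k)$ for every $\pi$. This determines the rate for shuffling once and for the optimal cycle. It exceeds the lower bound of [2] by a factor $T$, although that bound lets the adversary choose the order.
- **A flow description of repeated passes** (Proposition 2.1). Passes over nearly parallel tasks follow a linear flow driven by the quadratic variation and signed area of a closed matrix-valued path. We give an explicit error bound.

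| Schedule | Earlier lower bound | Upper bound | This paper |
|---|---|---|---|
| Independent sampling | $\Omega(1/k)$ [2, 4] | $O(1/k)$ [5] | |
| Worst cycle | $\Omega(T^2/k)$ [2] | $O(T^3/k)$ [3] | $\Theta(T^3/k)$ |
| Cycle shuffled once | $\Omega(1/k)$, from two tasks | $O(T^3/k)$ [3] | $\Theta(T^3/k)$ |
| Best cycle for the data | $\Omega(1/k)$, from two tasks | $O(T^3/k)$ [3] | $\Theta(T^3/k)$ |

*Table 1: Forgetting in the worst case over task collections, for $m\ge T^4$ passes.*

## 2 Flows: a continuous-time model of repeated passes

We work over $\mathbb C$. Identifying $\mathbb C^d$ with $\mathbb R^{2d}$ preserves norms and orthogonal projections, so every construction below yields real tasks.

### 2.1 Passes as closed paths

Let $G_1,\dots,G_T:H\to H'$ be linear maps between finite-dimensional Hilbert spaces, and let $u_0\in H$ be a unit vector. Fix a time horizon $\tau>0$ and put $\varepsilon^2=\tau/m$. In $H\oplus H'$ define

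$$N_t=\{(u,\varepsilon G_tu):u\in H\},\qquad X_t=\operatorname{Proj}_{N_t^\perp},\qquad w_\star=-(u_0,0),\qquad \ell_t=X_tw_\star. \tag{2}$$

An order $\pi$ traces the closed polygon with vertices $G_{\pi(1)},\dots,G_{\pi(T)}$. With $\pi(0)=\pi(T)$, set

$$\mathcal L_\pi=\sum_{l=1}^T G_{\pi(l)}^*\big(G_{\pi(l)}-G_{\pi(l-1)}\big).$$

Expanding the squares around the cycle gives

$$2\operatorname{Re}\langle u,\mathcal L_\pi u\rangle=\sum_{l=1}^T\big\|(G_{\pi(l)}-G_{\pi(l-1)})u\big\|^2. \tag{3}$$

Thus the Hermitian part of $\mathcal L_\pi$ is half the quadratic variation of the polygon. The skew-Hermitian part is its matrix-valued Lévy area. That small loops act through their area is a classical principle of rough path theory [10]. It also underlies the log-ODE method, which [1] suggests for long chunks.

**Proposition 2.1 (Flow).** *Let $u(s)=e^{-s\mathcal L_\pi}u_0$, and set*

$$\gamma=\varepsilon^2\Big\|\sum_tG_t^*G_t\Big\|,\qquad \Lambda=\max_t\sup_{s\ge0}\|G_tu(s)\|^2 .$$

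*For the tasks (2) in order $\pi$, write $w_{mT}-w_\star=(\hat u,\hat c)$. Then*

$$\|\hat u-u(\tau)\|\le\gamma\Big(1+\sqrt{8T+2\tau\Lambda}\Big), \tag{4}$$

$$F_\pi(m)\ge\frac1{(1+\gamma)T}\sum_{t=1}^T\|\varepsilon G_t\hat u-\hat c\|^2. \tag{5}$$

Appendix A.1 contains the proof.

## 3 Order-Free Flows

By (5), we want the vectors $G_tu(\tau)$ to be widely spread at a late time $\tau$, whatever the order. Our flow achieves this in three stages.

1. **Load.** An initial state that does not depend on $\pi$ passes a constant amplitude to the first Fourier mode along the cycle $\pi$.
2. **Delay.** On that mode, the area term causes rotation at speed of order one, while the quadratic variation causes damping of order $1/T$. The amplitude therefore survives until time $T$.
3. **Read out.** At time $T$ the rotating components line up with a direction on which the tasks disagree strongly. Two readouts with opposite areas keep this disagreement from disturbing the rotation.

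### 3.1 The tasks

Fix $T\ge4$, $n=10T$ and parameters $0<\beta\le\delta\le1$. In $\mathbb C^n$ define

$$K=\operatorname{diag}\Big(1+\frac\nu n\Big)_{\nu=0}^{n-1},\qquad a=\frac{(1,\dots,1)^\top}{\sqrt n},\qquad b=e^{-\mathrm i\theta K}a,\qquad\theta=T^2\sin\frac{2\pi}T .$$

The vector $b$ is the image of $a$ under undamped rotation for time $T$. This choice is the focusing device of time-reversal acoustics [11].

Let $H=\mathbb C\oplus(\mathbb C^{T\times T}\otimes\mathbb C^n)$, with the Frobenius norm on matrices. Write its elements as $(x,Y)$ with $Y=(Y_0,\dots,Y_{n-1})$, and put $Y[v]=\sum_\nu\bar v_\nu Y_\nu$ for $v\in\mathbb C^n$. With $\mathbf e_t$ the standard basis of $\mathbb C^T$, define

$$G_t(x,Y)=\Big(\ \mathbf 1_{\{t=1\}}\big(x+\delta\operatorname{tr}Y[a]\big),\ \ \big(\sqrt{TK_{\nu\nu}}\;\mathbf e_t^\top Y_\nu\big)_\nu,\ \ \beta T\,\mathbf e_t^\top Y[b],\ \ \beta T\,Y[b]\,\mathbf e_t\ \Big). \tag{6}$$

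The first component loads, the second delays, and the last two read out. We take $u_0=(1,0)$ and $\tau=T$. None of these choices refers to an order.

Given $\pi$, let $U=\sum_l\mathbf e_{\pi(l)}\mathbf e_{\pi(l-1)}^\top$ be the shift along the cycle. Its eigenvalues are $\omega^j$ for $0\le j<T$, where $\omega=e^{-2\pi\mathrm i/T}$. Let $E_j$ be the corresponding rank-one spectral projections, and put $z_j=T(1-\omega^j)$.

**Proposition 3.1 (Order-free coordinates).** *For every order $\pi$,*

$$u(s)=\Big(x(s),\ \sum_jE_j\otimes y_j(s)\Big),$$

*where $x(0)=1$, $y_j(0)=0$, and*

$$x'=-h,\qquad y_j'=-z_jKy_j-\beta^2|z_j|^2\,bb^*y_j-\delta h\,a,\qquad h=x+\delta\sum_ja^*y_j. \tag{7}$$

*Moreover, $\gamma\le3T^3/m$ and $\Lambda\le4T$.*

The order affects the orthonormal family $(E_j)$, but does not appear in (7). See Appendix A.2 for the computation.

### 3.2 A delayed peak

The last two terms in the equation for $y_j$ have low rank. As with the low-rank drivers of [1], the relevant part of the flow therefore satisfies an integral equation with scalar kernels. Estimating these kernels gives the following bound, proved in Appendix A.3.

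**Theorem 3.2.** *There are absolute constants $0<\beta\le\delta\le1$, $c_1\in(0,1]$ and $T_0\ge4$ such that, for all $T\ge T_0$, the solution of (7) satisfies*

$$|b^*y_1(T)|\ge c_1 .$$

### 3.3 Forgetting under every order

**Theorem 3.3.** *There is an absolute constant $c>0$ with the following property. For all $T\ge2$ and $m\ge1$, there is a collection of $T$ tasks in dimension $O(T^3)$, each of rank $O(T^2)$, such that*

$$\min_\pi F_\pi(m)\ \ge\ c\,\frac{\min\{T,m^{1/4}\}^3}{mT}.$$

*Consequently, for $m\ge T^4$ and $k=mT$, each of*

$$\sup_{\rm tasks}\ \min_\pi F_\pi(m),\qquad\sup_{\rm tasks}\ \mathbb E_\pi F_\pi(m),\qquad\sup_{\rm tasks}\ \max_\pi F_\pi(m)$$

*is $\Theta(T^3/k)$. The expectation may use any distribution on orders, including one chosen from the data.*

The proof is in Appendix A.4.

**Remark 3.4.** Our data matrices are orthogonal projections. Each update is therefore one gradient step of size $1$ on the convex, $1$-smooth loss $\frac12\|X_tw-\ell_t\|^2$, as in the reduction of [4]. Theorem 3.3 thus also bounds from below the last-iterate training loss of single-shuffle SGD with this step size, and the residual of block Kaczmarz under every ordering of its blocks.

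**Remark 3.5.** Reversing an order replaces $\mathcal L_\pi$ by $\mathcal L_\pi^*$, so a forward pass followed by a backward pass has no area term. This agrees with the $O(T^2/k)$ bound of [2] for back-and-forth schedules. On our tasks, such a schedule beats the best cyclic order by a factor of order $T$.

## 4 Scope

The bound is a worst-case statement at a given horizon. As in [2], the collection depends on $m$, here only through $\varepsilon$ once $m$ is large. The constants are not optimized, and we report no experiments. For $m\ll T^4$, Theorem 3.3 exceeds the rate of independent sampling by a factor of order $m^{3/4}$, but we do not claim that it is tight there.

## 5 Conclusions and Future Directions

Treating a pass as a flow separates the order of the tasks, which only selects a basis, from the dynamics in that basis. This let us build one collection on which all cyclic orders attain the upper bound (1) up to a constant. Three questions remain.

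- **Few passes.** What is the worst-case forgetting of a shuffled cycle for $1<m\ll T^4$?
- **Small rank.** Our tasks have rank $O(T^2)$. Can a good order help when each task is a single equation?
- **Occasional reshuffling.** How often must the order be redrawn to recover the rate $1/k$?

## References

1. N. Muca Cirone and C. Salvi. ParallelFlow: Parallelizing linear transformers via flow discretization. arXiv, 2025.
2. I. Evron, E. Moroshko, R. Ward, N. Srebro and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? COLT, 2022.
3. W. Swartworth, D. Needell, R. Ward, M. Kong and H. Jeong. Nearly optimal bounds for cyclic forgetting. NeurIPS, 2023.
4. I. Evron, R. Levinstein, M. Schliserman, U. Sherman, T. Koren, D. Soudry and N. Srebro. From continual learning to SGD and back: Better rates for continual linear models. ALT, 2026.
5. M. Schliserman and T. Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.
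6. I. Safran and O. Shamir. How good is SGD with random shuffling? COLT, 2020.
7. C. Yun, S. Sra and A. Jadbabaie. Open problem: Can single-shuffle SGD be better than reshuffling SGD and GD? COLT, 2021.
8. P. Oswald and W. Zhou. Random reordering in SOR-type methods. Numerische Mathematik, 2017.
9. R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. Mathematical Programming, 2021.
10. T. Lyons. Differential equations driven by rough signals. Revista Matemática Iberoamericana, 1998.
11. M. Fink. Time reversed acoustics. Physics Today, 1997.
12. D. Needell. Randomized Kaczmarz solver for noisy linear systems. BIT Numerical Mathematics, 2010.

## Appendix A: Theoretical Proofs

### A.1 Flow of repeated passes

*Proof of Proposition 2.1.* Relabel the tasks so that $\pi$ is the identity. Put $g_t=\varepsilon G_t$ and $g_0=g_T$. Then $N_t^\perp=\{(-g_t^*d,d):d\in H'\}$, and for all vectors $v$ and $d_t$,

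$$\sum_t\|g_tv\|^2\le\gamma\|v\|^2,\qquad\Big\|\sum_tg_t^*d_t\Big\|^2\le\gamma\sum_t\|d_t\|^2. \tag{8}$$

The map $(v,c)\mapsto g_tv-c$ has kernel $N_t$ and norm at most $\sqrt{1+\gamma}$. Also $(v,g_tv)\in N_t$. Hence

$$\frac{\|g_tv-c\|}{\sqrt{1+\gamma}}\le\operatorname{dist}\big((v,c),N_t\big)\le\|g_tv-c\|. \tag{9}$$

The left inequality proves (5).

**A comparison sequence.** For $1\le p\le m$, let $\bar u_p$ be the average of $u$ over $I_p=[(p-1)\varepsilon^2,p\varepsilon^2]$, and let $\bar u_0=0$. Start from $(v_{1,0},c_{1,0})=(u_0,0)$, the true initial error. For $1\le t\le T$ set

$$c_{p,t}=g_t\bar u_p,\qquad v_{p,t}=v_{p,t-1}-g_t^*(c_{p,t}-c_{p,t-1}),$$

and identify the index $(p+1,0)$ with $(p,T)$.

Write $\eta_p=g_1^*g_T\bar u_p$. Since

$$\sum_lg_l^*(g_l-g_{l-1})\bar u_p=\varepsilon^2\mathcal L_\pi\bar u_p=u((p-1)\varepsilon^2)-u(p\varepsilon^2),$$

induction on $p$ gives, for $1\le t\le T$,

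$$v_{p,t}=u((p-1)\varepsilon^2)-\eta_p-\sum_{l\le t}g_l^*(g_l-g_{l-1})\bar u_p,\qquad v_{p,T}=u(p\varepsilon^2)-\eta_p. \tag{10}$$

**Distance to the solution spaces.** Let $D_p=\|u((p-1)\varepsilon^2)\|^2-\|u(p\varepsilon^2)\|^2$. By (3), $\|u(s)\|\le1$ and

$$D_p=\int_{I_p}\sum_l\|(G_l-G_{l-1})u(s)\|^2ds,\qquad\sum_pD_p\le1 .$$

Jensen's inequality gives $\sum_l\|(g_l-g_{l-1})\bar u_p\|^2\le D_p$. By (8), the sum in (10) therefore has norm at most $\sqrt{\gamma D_p}$. By (8) and Cauchy–Schwarz,

$$\|u((p-1)\varepsilon^2)-\bar u_p\|\le\int_{I_p}\|\mathcal L_\pi u(s)\|\,ds\le\sqrt{\gamma D_p}.$$

Hence $\|v_{p,t}-\bar u_p+\eta_p\|\le2\sqrt{\gamma D_p}$. We also have $\|\eta_p\|^2\le\gamma\varepsilon^2\Lambda$. Using (9) and then (8),

$$\begin{aligned}\sum_{p,t}\operatorname{dist}\big((v_{p,t},c_{p,t}),N_t\big)^2&\le\sum_{p,t}\|g_t(v_{p,t}-\bar u_p)\|^2\\&\le\sum_p\big(8T\gamma^2D_p+2\gamma\|\eta_p\|^2\big)\le\gamma^2(8T+2\tau\Lambda).\end{aligned} \tag{11}$$

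**Errors add in squares.** We use the orthogonal decomposition familiar from noisy Kaczmarz iterations [12]. Consider one update, and let $P$ project onto the current space $N_t$. Let $\xi,\xi^+$ be the true errors before and after the update, and let $\tilde\xi,\tilde\xi^+$ be the comparison vectors.

By construction, $\xi^+=P\xi$ and $\tilde\xi^+-\tilde\xi\in N_t^\perp$. Thus

$$\tilde\xi^+-\xi^+=P(\tilde\xi-\xi)+(I-P)\tilde\xi^+,$$

and the two terms are orthogonal. Summing over all updates, the final squared discrepancy is at most the left side of (11). Finally, (10) gives $\|v_{m,T}-u(\tau)\|=\|\eta_m\|\le\gamma$. This proves (4). ∎

### A.2 Order-free coordinates

*Proof of Proposition 3.1.* The generator is the sum of the contributions of the four components of (6).

The first component is nonzero only for task 1, whose predecessor is a different task. It contributes $(h,\ \delta h\,I\otimes a)$, where $h=x+\delta\operatorname{tr}Y[a]$.

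For the others, use $\sum_l\mathbf e_{\pi(l)}(\mathbf e_{\pi(l)}-\mathbf e_{\pi(l-1)})^\top=I-U$. Their contributions to the $Y$ coordinate are

$$\big(TK_{\nu\nu}(I-U)Y_\nu\big)_\nu,\qquad\beta^2T^2\big((I-U)Y[b]\big)\otimes b,\qquad\beta^2T^2\big(Y[b](I-U^{-1})\big)\otimes b .$$

Now substitute $Y=\sum_jE_j\otimes y_j$. We have $UE_j=E_jU=\omega^jE_j$, $\operatorname{tr}E_j=1$ and $\sum_jE_j=I$. In addition,

$$T^2(2-\omega^j-\omega^{-j})=|z_j|^2=2T\operatorname{Re}z_j. \tag{12}$$

So states of this form make up an invariant subspace containing $u_0$, and on it the flow is (7).

Summing the four components over $t$ gives

$$\Big\|\sum_tG_t^*G_t\Big\|\le(1+T)+2T+2T^2\le3T^2 .$$

As $\varepsilon^2=T/m$, we obtain $\gamma\le3T^3/m$.

Along the flow, every $Y_\nu$ commutes with $U$. Each row and each column of such a matrix carries a fraction $1/T$ of its squared norm. Since $\|u(s)\|\le1$, it follows that $\Lambda\le(1+T)+2+2T\le4T$. ∎

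### A.3 The delayed peak

For $T\ge4$ we have

$$4\le\operatorname{Im}z_1\le|z_1|\le2\pi,\qquad\theta=T\operatorname{Im}z_1\in[4T,2\pi T].$$

Define $\varphi(w)=a^*e^{-wK}a$. Then $b^*e^{-wK}b=\varphi(w)$ and $b^*e^{-wK}a=\varphi(w-\mathrm i\theta)$.

**Lemma A.1.** *If $\operatorname{Re}w\ge0$, then $|\varphi(w)|\le e^{-\operatorname{Re}w}$. If also $0<|w|\le n$, then $|\varphi(w)|\le4e^{-\operatorname{Re}w}/|w|$.*

*Proof.* The first bound holds because $K\succeq I$. For the second, Taylor's formula on the right half-plane gives $|1-e^{-w/n}-w/n|\le|w/n|^2/2$. Hence $n|1-e^{-w/n}|\ge|w|/2$. The claim follows from the geometric sum

$$\varphi(w)=e^{-w}\,\frac{1-e^{-w}}{n(1-e^{-w/n})}.\qquad∎$$

Put $\zeta=(x,(y_j)_j)$ and write (7) as $\zeta'=-A\zeta-Q^*Q\zeta$, where

$$A\zeta=\big(0,(z_jKy_j)_j\big),\qquad Q\zeta=\big(h,(\beta|z_j|\,b^*y_j)_j\big).$$

Since $A+A^*\succeq0$ and $\|\zeta(0)\|=1$, differentiating $\|\zeta\|^2$ yields

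$$\int_0^\infty\Big(|h|^2+\beta^2|z_1|^2|b^*y_1|^2\Big)ds\le\frac12. \tag{13}$$

If $\delta$ were zero, $h$ would equal $e^{-s}$. The next lemma shows that the combined feedback of all $T$ modes is small, uniformly in $T$.

**Lemma A.2.** *For every $W\ge2$,*

$$\int_0^W|h(s)-e^{-s}|^2ds\le26\,W^3\delta^4 .$$

*Proof.* Let $r(s)=(e^{-s},0)$, and let $\tilde\zeta$ solve $\tilde\zeta'=-A\tilde\zeta-Q^*r$ with $\tilde\zeta(0)=\zeta(0)$. Explicitly,

$$\tilde x(s)=e^{-s},\qquad\tilde y_j(s)=-\delta\int_0^se^{-\sigma z_jK}a\;e^{-(s-\sigma)}d\sigma .$$

Put $q=Q\zeta-r$ and $\tilde q=Q\tilde\zeta-r$. Then $(\zeta-\tilde\zeta)'=-A(\zeta-\tilde\zeta)-Q^*q$, so

$$\frac d{ds}\|\zeta-\tilde\zeta\|^2\le-2\operatorname{Re}\langle q-\tilde q,q\rangle\le\|\tilde q\|^2-\|q\|^2 .$$

The first coordinate of $q$ is $h-e^{-s}$. Integrating gives

$$\int_0^W|h-e^{-s}|^2ds\le\int_0^W\|\tilde q\|^2ds. \tag{14}$$

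It remains to bound $\tilde q(s)$ for $s\le W$.

**The loading coordinate.** It equals $-\delta^2\int_0^sR(\sigma)e^{-(s-\sigma)}d\sigma$, where $R(\sigma)=\sum_j\varphi(\sigma z_j)$. For $\kappa\in[1,2]$, summing over the roots of unity gives

$$\sum_je^{-\sigma\kappa z_j}=Te^{-\sigma\kappa T}\sum_{l\ge0}\frac{(\sigma\kappa T)^{lT}}{(lT)!}\ \ge0 .$$

The integral of this function against $e^{-\sigma/W}$ over $[0,\infty)$ is

$$\frac{T}{W^{-1}+\kappa T}\cdot\frac1{1-\big(1+\frac1{W\kappa T}\big)^{-T}}\le\frac{1+W\kappa}{\kappa}\le1+W,$$

by Bernoulli's inequality. Averaging over the diagonal entries $\kappa$ of $K$ shows that $R\ge0$ and $\int_0^WR\le e(1+W)\le5W$. The loading coordinate therefore has modulus at most $5W\delta^2$.

**The readout coordinates.** Coordinate $j$ equals

$$-\beta\delta|z_j|\int_0^s\varphi(\sigma z_j-\mathrm i\theta)\,e^{-(s-\sigma)}d\sigma,$$

and vanishes for $j=0$. We claim that, for $0\le\sigma\le W$,

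$$|\varphi(\sigma z_j-\mathrm i\theta)|\le\frac WT\,e^{-\sigma\operatorname{Re}z_j/2}. \tag{15}$$

- If $\sigma|z_j|\le2T$, then $2T\le|\sigma z_j-\mathrm i\theta|\le n$. The second bound of Lemma A.1 gives (15), since $W\ge2$.
- If $\sigma|z_j|>2T$, then (12) gives $\sigma\operatorname{Re}z_j=(\sigma|z_j|)^2/(2T\sigma)\ge2T/W$. The first bound of Lemma A.1 and $e^{-T/W}\le W/T$ give (15).

By (15), Cauchy–Schwarz and (12), the squared modulus of coordinate $j\ne0$ is at most

$$\beta^2\delta^2|z_j|^2\cdot\frac{W^2}{T^2\operatorname{Re}z_j}\cdot\frac12=\frac{\beta^2\delta^2W^2}T .$$

Summing all coordinates and using $\beta\le\delta$ gives $\|\tilde q(s)\|^2\le26W^2\delta^4$. Now apply (14). ∎

*Proof of Theorem 3.2.* Variation of constants in (7) gives

$$b^*y_1(T)=-\delta\int_0^T\psi(s)h(s)\,ds-\beta^2|z_1|^2\int_0^T\varphi\big((T-s)z_1\big)\,b^*y_1(s)\,ds, \tag{16}$$

where

$$\psi(s)=\varphi\big((T-s)z_1-\mathrm i\theta\big)=\varphi\big((T-s)\operatorname{Re}z_1-\mathrm is\operatorname{Im}z_1\big).$$

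For $0<s\le T$, both this argument and $sz_1$ have nonnegative real part and modulus in $[4s,2\pi T]$. Lemma A.1 therefore yields

$$|\psi(s)|\le\min\{1,1/s\},\qquad|\varphi(sz_1)|\le\min\{1,1/s\}.$$

Both functions have $L^2(0,T)$ norm at most $\sqrt2$. By (13), the second term of (16) has modulus at most $\beta|z_1|\le2\pi\beta$.

For the first term, (13) gives $\|h-e^{-s}\|_{L^2(0,\infty)}\le\sqrt2$. Split the integral at $W$. Use Lemma A.2 on $s\le W$, and $|\psi(s)|\le1/s$ on $s>W$. Cauchy–Schwarz gives

$$\Big|\int_0^T\psi(s)\big(h(s)-e^{-s}\big)ds\Big|\le\sqrt{52W^3}\,\delta^2+\sqrt{2/W}. \tag{17}$$

As $T\to\infty$, we have $T\operatorname{Re}z_1\to2\pi^2$ and $\operatorname{Im}z_1\to2\pi$. For fixed $s$, the Riemann sum $\psi(s)$ thus converges to $\int_1^2e^{-(2\pi^2-2\pi\mathrm is)\kappa}d\kappa$. By dominated convergence,

$$J_T:=\int_0^T\psi(s)e^{-s}ds\ \longrightarrow\ J:=\int_1^2\frac{e^{-2\pi^2\kappa}}{1-2\pi\mathrm i\kappa}\,d\kappa .$$

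The last integrand has positive real part, so $c_0:=|J|/5$ lies in $(0,1)$. Note that $J_T$ does not depend on $\beta$ or $\delta$.

Choose the constants in this order:

1. an integer $T_0\ge4$ with $|J_T|\ge4c_0$ for all $T\ge T_0$;
2. $W=2/c_0^2$;
3. $\delta\in(0,1]$ with $\sqrt{52W^3}\,\delta^2\le c_0$;
4. $\beta=c_0\delta/(2\pi)$.

Then (16) and (17) give

$$|b^*y_1(T)|\ge\delta(4c_0-2c_0)-c_0\delta=c_0\delta=:c_1.\qquad∎$$

### A.4 Forgetting under every order

*Proof of Theorem 3.3.* Let $C_1=24/c_1$.

**The main case: $T\ge T_0$ and $m\ge C_1T^4$.** Use the tasks (2) and (6), with the constants of Theorem 3.2. Their dimension is $O(T^3)$, and their complex rank is $\dim H'=O(T^2)$.

Fix any order $\pi$. Propositions 2.1 and 3.1 give $\gamma\le1$ and

$$\|\hat u-u(T)\|\le\frac{3T^3}m\Big(1+\sqrt{8T+8T^2}\Big)\le\frac{12T^4}m\le\frac{c_1}2 .$$

Write $\hat u=(\hat x,\hat Y)$. The functional $(x,Y)\mapsto\operatorname{tr}(E_1Y[b])$ has norm one, and its value at $u(T)$ is $b^*y_1(T)$. Theorem 3.2 therefore implies

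$$|\operatorname{tr}(E_1\hat Y[b])|\ge c_1/2 .$$

In (5), keep only the third component of (6), and let the row vector $\rho$ be the corresponding component of $\hat c$. Let $\mathbf 1\in\mathbb C^T$ be the all-ones vector. Since $U\mathbf 1=\mathbf 1$, we have $E_1\mathbf 1=0$. Also $\|E_1\|_F=1$. Hence

$$F_\pi(m)\ge\frac1{2T}\big\|\varepsilon\beta T\,\hat Y[b]-\mathbf 1\rho\big\|_F^2\ge\frac{\varepsilon^2\beta^2T}2\big|\operatorname{tr}(E_1\hat Y[b])\big|^2\ge c_2\frac{T^2}m,$$

where $c_2=\beta^2c_1^2/8$. The collection does not depend on $\pi$, so this bound holds for all orders simultaneously.

**General $T$ and $m$.** Put $T'=\min\{T,\lfloor(m/C_1)^{1/4}\rfloor\}$.

Suppose $T'\ge T_0$. Use the preceding collection with $T'$ tasks, and add $T-T'$ empty tasks with $X_t=0$. Empty tasks do not move the iterate, and every order induces an order of the other tasks. Thus

$$\min_\pi F_\pi(m)\ge\frac{T'}T\cdot c_2\frac{T'^2}m .$$

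This suffices because $T'\ge\frac12C_1^{-1/4}\min\{T,m^{1/4}\}$.

Suppose instead $T'<T_0$. Then $\min\{T,m^{1/4}\}\le C_1^{1/4}T_0$, so a bound of order $1/(mT)$ suffices. Take two tasks in $\mathbb R^2$ whose data matrices are rank-one projections, with kernels meeting at the acute angle $\alpha$ given by $\sin^2\alpha=1/(4m)$. Let $w_\star$ be a unit vector bisecting that angle, and let all other tasks be empty.

In any order, the final error lies on one kernel and has length $\cos(\alpha/2)\cos^{2m-1}\alpha$. Its loss on the other task gives

$$F_\pi(m)\ge\frac1T\cdot\frac1{4m}\Big(1-\frac1{4m}\Big)^{2m}\ge\frac1{8mT}.$$

This proves the lower bound for all $T\ge2$ and $m\ge1$. For $m\ge T^4$ it equals $cT^3/k$. Since $\min_\pi\le\mathbb E_\pi\le\max_\pi$, the upper bound (1) gives the three matching rates. ∎
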